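# Federated Learning with Partially Exposed Uplinks: Exact Privacy–Accuracy Limits and the Value of Client Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei et al. proposed a threat model for federated learning (FL) in which the server is honest, while an eavesdropper hears every broadcast and $L$ of each client's $T$ uploads. We determine the best accuracy that differential privacy (DP) allows in this model, over all interactive protocols with messages of any length. There are three results. 1) For memoryless clients under concentrated DP, the minimax error of mean estimation is asymptotically equal, constant included, to $L/T$ times the error of the local model plus $1-L/T$ times the error of the central model. Gaussian noising before aggregation attains it without any server noise. 2) Suppose that each of $N$ clients holds $m$ records and keeps $s$ secret bits between rounds. For smooth Polyak–Łojasiewicz losses in dimension $d$ with a fixed condition number, the minimax excess loss is
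$$\frac{d}{N^2m^2\epsilon^2}+\frac{L}{T}\cdot\frac{d}{N(m^2\epsilon^2+s)}$$
up to logarithmic factors, until $(T/L)(\epsilon^2+s)$ reaches about $d$. At that point the second term disappears. 3) Under pure DP, memoryless clients gain a factor of at most $O(1+T/L^2)$ instead of $T/L$. Pure and approximate DP can therefore differ by a factor of nearly $N$. The lower bounds follow from three inequalities, valid for every learning task, that limit what the server can learn when every partial view is private.

## I. Introduction

The theory of private FL is well developed at two extremes. If uploads are secret and the server is trusted, the squared error due to privacy is of order $d/(N^2m^2\epsilon^2)$ [2]. If every upload is visible, it is $N$ times larger. Optimal rates in the second case are known for convex losses [3], [4], and recent lower bounds cover multi-round estimation [5] and limited bandwidth [6].

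Wei et al. [1] introduced a model between these extremes. Broadcasts are public, but clients change uplink channels, so an eavesdropper catches only some of their uploads. Their algorithm, noising before aggregation FL (NbAFL), adds client noise proportional to $L$, and further server noise when $T>L\sqrt N$. They used an upper bound on its loss to study how $T$, $N$ and the number $K$ of scheduled clients should be chosen. That analysis does not say how much the missed uploads are worth to the best protocol. We know of no earlier lower bound for $L<T$ beyond that of the central model.

Lower bounds for the local model do not apply here, since the complete transcript need not be private. Indeed, a client with enough memory can secret-share its whole database over $L+1$ uploads. Client memory is therefore an essential parameter. The clients of NbAFL use none: each upload depends only on the data, the broadcast and fresh noise.

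This paper gives the following answers, where $\tau=T/L$.

1) For memoryless clients we find the exact asymptotic minimax risk (Theorem 1). No use of interaction, coding or server-side processing improves on a properly calibrated form of noising before aggregation.

2) For $s$-bit clients we give lower and upper bounds that match up to logarithmic factors (Theorems 2 and 3). The missed uploads are worth a $\tau$-fold larger local budget $\epsilon^2$, together with $\tau s$ secret bits per client.

3) For memoryless clients under pure DP, we show that no protocol improves on the order of the local rate until $T$ exceeds $L^2$ (Theorem 4).

Several ingredients come from earlier work. Secrecy against an observer of a subset of the symbols is the subject of the wire-tap channel II [7]. RAPPOR [8] distinguishes the privacy of one report from that of many. Memory lower bounds for private streaming, a different problem, appear in [9]. The passage from privacy to mutual information follows [10], [11]. The passage from information to estimation error is in the style of the Gaussian CEO converse [12] and of [13]. Our sampled uplink combines privacy amplification by compression [14] with Poisson noise [15]. The main new tools are Lemmas 1–3. They hold even though the server may encode hidden uploads into its broadcasts in any way.

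Section II defines the model. Section III states the three inequalities and the algorithm. Section IV gives the minimax analysis, Section V treats pure DP and scheduling, and Section VI concludes. All proofs are in the appendices. Table I lists the notation.

**Table I: Main notation**

| Symbol | Meaning |
|---|---|
| $N,\ m,\ d$ | Clients, records per client, dimension |
| $T,\ L,\ \tau$ | Rounds, exposures per client ($1\le L\le T$), and $T/L$ |
| $s$ | Bits that a client keeps between rounds |
| $B,\ \Pi,\ V$ | All broadcasts, all messages, an eavesdropper's view |
| $D,\ D_\alpha,\ I$ | KL divergence, Rényi divergence, mutual information (in nats) |
| $c,\ C$ | Positive absolute constants |

## II. Preliminaries

### A. Federated Learning

Client $i$ holds records $z_{i1},\dots,z_{im}$. The objective on $\mathbb R^d$ is
$$F(w)=h(w)+\frac1N\sum_{i=1}^NF_i(w),\qquad F_i(w)=\frac1m\sum_{j=1}^mf(w,z_{ij}),$$
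where $h$ is a public regularizer. There is a null record $\perp$ with $f(\cdot,\perp)=0$.

**Assumption 1.** We have $\|\nabla f\|\le1$ and $\nabla h(0)=0$. The function $F$ is $\beta$-smooth and satisfies the Polyak–Łojasiewicz condition $2l(F(w)-\min F)\le\|\nabla F(w)\|^2$.

The *risk* $R$ of a protocol with output $\hat w$ is the supremum over databases of $2l\,\mathbb E[F(\hat w)-\min F]$. The output $0$ has risk at most 1.

The *mean loss* is the case $h(w)=\|w\|^2/2$ and $f(w,z)=-\langle w,z\rangle$, with $\|z\|\le1$ and $\perp=0$. Here $\beta=l=1$, and the risk is the worst-case value of $\mathbb E\|\hat w-\bar z\|^2$, where $\bar z$ is the mean of all records. All our lower bounds use this loss.

In round $t$ the server broadcasts $B_t$, computed from everything it has seen and its private coins. Each client then computes an upload and a new $s$-bit state from its records, its old state, $B_1,\dots,B_t$ and fresh coins. The initial state is fixed. The output $\hat w$ is a final broadcast $B_{T+1}$. Message lengths, server memory and computation within a round are unrestricted. Clients are *memoryless* if $s=0$.

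### B. Threat Model

The server is honest. The eavesdropper is passive and computationally unbounded. She sees all broadcasts and at most $L$ uploads of each client. She decides whether to intercept an upload before seeing it, using her earlier observations and her own coins.

We differ from [1] in two respects. First, we protect the joint view of both links. If they were protected separately, the server could broadcast a one-time pad for the uplink, so that each link alone would be private while the two together revealed everything. Second, the eavesdropper knows who sent each upload. Our upper bounds remain valid if she does not.

### C. Differential Privacy

Two databases are *adjacent* if one arises from the other by replacing one record with $\perp$, as in [16]. Allowing arbitrary replacements, as in [1], affects only constants.

**Definition 1.** Let $P$ and $Q$ denote the laws of executions on adjacent databases, in either order. A protocol is $(\epsilon,\delta)$-DP if $P_V(A)\le e^\epsilon Q_V(A)+\delta$ for all such pairs, all eavesdroppers and all events $A$. It is $\rho$-zCDP (zero-concentrated DP) [17] if instead $D_\alpha(P_V\|Q_V)\le\alpha\rho$ for all $\alpha>1$.

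We use the following standard facts.

- Gaussian noise of variance $\sigma^2$ per coordinate, added to a statistic of sensitivity $\Delta$, gives $\Delta^2/(2\sigma^2)$-zCDP [17].
- $\rho$-zCDP implies $D\le\rho$ and $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. A density ratio in $[e^{-\epsilon},e^\epsilon]$ implies $D\le\epsilon^2/2$ [17].
- $D_\alpha\le a$ implies $(a+\ln(1/\delta)/(\alpha-1),\delta)$-DP [18].
- If the conditional Rényi divergences of adaptively chosen steps always sum to at most $a$, then the whole sequence has Rényi divergence at most $a$ [19].

## III. Federated Learning with Limited Exposure

We first bound what the server can learn, and then describe a protocol that makes use of it.

### A. From Partial Views to the Complete Transcript

**Lemma 1 (Exposure with memory).** Let $X_1,\dots,X_N$ be independent given a variable $\theta$, and let the database of client $i$ be a function of $X_i$. If $I(X_i;V\mid\theta)\le I_0$ for every eavesdropper, then
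$$I(X_i;\Pi\mid\theta)\le\tau(I_0+s).$$

*Proof:* See Appendix A.

Lemma 1 allows the whole budget to be spent on the uplink. For an exact constant, we need to know that the two links cannot both spend the same part of it.

**Lemma 2 (Uplink and downlink costs add).** Let $s=0$ and $n=\lceil\tau\rceil\ge6^4$. For a $\rho$-zCDP protocol and adjacent databases,
$$\frac1nD(P_\Pi\|Q_\Pi)+D(P_B\|Q_B)\le\rho+2(e^{2\rho}-1)n^{-1/4}.$$

*Proof:* See Appendix B.

**Lemma 3 (Exposure under pure DP).** Let $s=0$ and $\epsilon\le1$. For an $(\epsilon,0)$-DP protocol and adjacent databases,
$$D(P_\Pi\|Q_\Pi)\le C\epsilon^2(1+T/L^2).$$

*Proof:* See Appendix C.

### B. Proposed Algorithm

Put $J=\lceil2(\beta/l)\ln(2Nm)\rceil$ and $\rho=\epsilon^2/(8\ln(2/\delta))$.

**Algorithm 1.**

1. Set $w=0$.
2. Repeat for $J$ phases:
   - The server broadcasts $w$.
   - Each client conveys $g_i=\nabla F_i(w)$ in one of the modes below.
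   - The server estimates $N^{-1}\sum_ig_i$ and projects the estimate onto the unit ball, obtaining $\hat g$.
   - It sets $w\leftarrow w-(\nabla h(w)+\hat g)/\beta$.
3. Output $w$.

Two of the modes use *sealed packets*. For $L+1$ rounds, a client uploads fresh uniform $s$-bit strings and keeps their running XOR. It then uses this XOR, which the server also knows, as a one-time pad for packets of fixed length. No pad bit is used twice.

*Gaussian mode.* In each of $\lfloor T/J\rfloor$ rounds, client $i$ uploads $g_i$ plus fresh Gaussian noise of variance $L/(m^2\rho)$ per coordinate. The server averages the uploads and adds noise of variance $J/(N^2m^2\rho)$.

*Sampled mode, with parameter $b$.* For each coordinate $j$ and each sign, client $i$ sends the symbol $(j,\pm)$ in sealed packets an independent Poisson number of times, with mean $b(g_{ij})_\pm/\sqrt d$. Here $x_\pm=\max(\pm x,0)$. The server totals each symbol over the clients and adds an independent Poisson variable of mean $Nb/d$, obtaining $n_{j,\pm}$. Its estimate of coordinate $j$ is $\sqrt d\,(n_{j,+}-n_{j,-})/(Nb)$.

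*Coded mode.* Client $i$ rounds $g_i$ deterministically to Euclidean accuracy $1/(Nm)$, which takes $n_1=O(d\ln(2Nmd))$ bits. It sends these bits in one of two ways. It may use sealed packets. Alternatively, in each of $\lfloor T/J\rfloor$ rounds it uploads them as a vector in $\{\pm1\}^{n_1}$ plus fresh Gaussian noise of variance $4n_1L/\rho$, and the server takes the signs of the average. The server averages the recovered gradients and adds noise of variance $9J/(N^2m^2\rho)$.

## IV. Minimax Analysis

### A. Memoryless Clients

**Theorem 1 (Exact minimax risk).** Consider the mean loss with $s=0$, and let
$$R_0=\frac{d}{2m^2\rho}\left[\frac LT\cdot\frac1N+\Big(1-\frac LT\Big)\frac1{N^2}\right].$$
For all values of the parameters there is a $\rho$-zCDP protocol with risk $R_0$. In it, each client uploads its local mean plus fresh Gaussian noise in every round, and the server outputs the average.

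Conversely, suppose that $N,d\to\infty$, $\rho=O(1)$, $\tau\rho=o(d)$ and $R_0\to0$. Then every $\rho$-zCDP protocol has risk at least $(1-o(1))R_0$.

*Proof:* See Appendix E.

**Remark 1.** The converse covers biased, nonlinear and fully interactive protocols. It confirms the principle of [1] that noise should be added before aggregation, but changes the calibration. The optimal risk falls like $1/T$ until $T$ is of order $LN$, and server noise is unnecessary. The condition $R_0\to0$ excludes the regime in which shrinking the output toward zero helps. Theorem 3 shows that a condition like $\tau\rho=o(d)$ is to be expected.

### B. Clients with Memory

Write
$$R_{\rm D}=\frac d{N^2m^2\epsilon^2},\qquad R_{\rm U}=\frac d{N\tau(m^2\epsilon^2+s)}.$$

**Theorem 2 (Lower bound).** Let $\epsilon\le1$ and $\delta\le c\epsilon^3/d$. Every $(\epsilon,\delta)$-DP protocol for the mean loss has $R\ge c\min\{1,R_{\rm D}\}$. If $\tau(\epsilon^2+s)\le d$, then
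$$R\ge c\min\{1,\ R_{\rm D}+R_{\rm U}\}.$$

*Proof:* See Appendix F.

**Theorem 3 (Upper bound).** Let Assumption 1 hold, with $\epsilon\le1$ and $0<\delta\le1/2$. Put $\Lambda=C\big((\beta/l)\ln(2NmdT/\delta)\big)^C$. Suppose that either $s=0$ and $T\ge J$, or $s\ge\Lambda$ and $T\ge L+J+1$. Then some mode of Algorithm 1, or the output $0$, is $(\epsilon,\delta)$-DP and satisfies
$$R\le\Lambda\min\{1,\ R_{\rm D}+R_{\rm U}\}.$$
If also $\tau(\epsilon^2+s)\ge\Lambda d$, then the coded mode is $(\epsilon,\delta)$-DP and satisfies $R\le\Lambda R_{\rm D}$.

*Proof:* See Appendix G.

**Remark 2.** Fix $\beta/l$ and ignore logarithmic factors. Memory is useless while $s\ll\min\{m^2\epsilon^2,d/\tau\}$. Between $m^2\epsilon^2$ and $d/\tau$, it reduces the uplink term in proportion to $1/s$. Beyond $d/\tau$, it removes that term. When $m\epsilon\ge1$, the omitted range $0<s<\Lambda$ is covered by the memoryless protocol at the cost of another factor $O(\Lambda)$.

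**Remark 3.** Suppose that $R_{\rm D}\ll1$. Up to logarithmic factors, the number of rounds needed to attain the accuracy of a trusted curator is
$$L\cdot\max\left\{1,\ \min\left\{\frac{Nm^2\epsilon^2}{m^2\epsilon^2+s},\ \frac d{\epsilon^2+s}\right\}\right\}.$$
This is the protocol-independent counterpart of the optimal number of aggregations studied in [1].

## V. Pure Privacy and $K$-Client Scheduling

**Theorem 4 (Pure DP).** Let $s=0$, $\epsilon\le1$ and $\tau'=1+T/L^2$, and suppose that $\tau'\epsilon^2\le d$. Every $(\epsilon,0)$-DP protocol for the mean loss has
$$R\ge c\min\left\{1,\ \frac d{m^2\epsilon^2}\Big(\frac1{N\tau'}+\frac1{N^2}\Big)\right\}.$$
For $d=1$, this bound is attained up to a constant factor.

*Proof:* See Appendix H.

**Remark 4.** Take $m=1$, $\epsilon=1/2$, $N\ge d$ and $4\Lambda dL\le T\le L^2$. With $\delta>0$, memoryless clients attain risk $O(\Lambda d/N^2)$. With $\delta=0$, every protocol has risk $\Omega(d/N)$. In the noninteractive local model, by contrast, a small $\delta$ brings no advantage [20].

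**Remark 5.** Suppose that a schedule fixed in advance lets each client upload at most $T'\ge L$ times. Applying the proof of Lemma 1 to those rounds alone gives Theorem 2 with $\tau=T'/L$. A balanced schedule with $K$ clients per round has $T'=\lceil KT/N\rceil$. Its uplink term is therefore of order $dL/(KT(m^2\epsilon^2+s))$, which is $N/K$ times that of full participation.

## VI. Conclusions

We have determined the value of the uploads that an eavesdropper misses. For memoryless clients, the minimax risk interpolates linearly between the local and central risks. Each bit of client memory is worth about $T/L$ secret bits. Under pure DP, memoryless clients gain much less.

Some questions remain open. We have not found the exact constant for bounded $N$ or for $s>0$, the optimal dependence on $\beta/l$, or the pure-DP rate in high dimension. Our lower bounds also concern unbounded eavesdroppers, and do not restrict protocols that rely on computational encryption.

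## Appendix A: Proof of Lemma 1

Condition on $\theta$ throughout. Let $Y_t$ and $M_t$ be the upload and the new state of client $i$ in round $t$, and let $H_t=(B_1,Y_1,\dots,Y_{t-1},B_t)$.

The rest of the system starts independently of client $i$, and interacts with it only through these messages. The joint law of $X_i$, the states and $H_{T+1}$ is therefore a product of three kinds of factors:

- the law of $X_i$;
- client kernels $\kappa_t(Y_t,M_t\mid X_i,M_{t-1},B_{\le t})$;
- kernels for the broadcasts given the preceding history, which involve neither $X_i$ nor the states.

For the same reason, the other clients' uploads are independent of $X_i$ given $H_{T+1}$. Hence
$$I(X_i;\Pi)=\sum_{t=1}^T\Delta_t,\qquad\Delta_t=I(X_i;Y_t\mid H_t).$$

Let $S$ be a set of $L$ rounds that are consecutive modulo $T$, and let the eavesdropper intercept $Y_t$ for $t\in S$. Let $V_t$ be her view just before $Y_t$. Suppose that $t$ lies in a maximal interval $[a,b]\subseteq S$.

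By the factorization, the law of $Y_t$ given $(X_i,M_{a-1},H_t)$ is determined by $\kappa_a,\dots,\kappa_t$. It thus depends only on $X_i$, $M_{a-1}$, $B_{\le t}$ and $Y_a,\dots,Y_{t-1}$. The messages in this list all belong to $V_t$. Since $V_t$ is a function of $H_t$,
$$\begin{aligned}\Delta_t&\le I(X_i,M_{a-1},H_t;Y_t\mid V_t)=I(X_i,M_{a-1};Y_t\mid V_t)\\&=I(X_i;Y_t\mid V_t)+I(M_{a-1};Y_t\mid X_i,V_t).\end{aligned}$$

By the chain rule, the first terms sum over $S$ to at most $I(X_i;V)\le I_0$. The second terms sum over $[a,b]$ to at most the entropy of $M_{a-1}$. This entropy is at most $s$, and is zero if $a=1$. At most one interval of $S$ has $a>1$, so $\sum_{t\in S}\Delta_t\le I_0+s$.

Now sum over the $T$ cyclic shifts of $S$. Each round is counted $L$ times, which proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Let the databases differ at client $i$. As the client is memoryless, the law of its upload $Y_t$ given the whole past depends only on $B_{\le t}$. Call this law $p_t$ under $P$ and $q_t$ under $Q$. Privacy makes them mutually absolutely continuous almost surely. All other conditional laws in $\Pi$ agree, so
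$$D(P_\Pi\|Q_\Pi)=\sum_t\mathbb E_PD(p_t\|q_t).\tag{1}$$

Split the rounds into $n$ consecutive blocks of length at most $L$. Let $V_u$ consist of $B$ and the uploads of client $i$ in block $u$. Define
$$\Phi_u=\prod_{t\in\text{block }u}\frac{dp_t}{dq_t}(Y_t),\qquad\Gamma_u=\frac{dP_{V_u}}{dQ_{V_u}},\qquad\Gamma=\frac{dP_B}{dQ_B},\qquad\chi=e^{2\rho}-1.$$
The first three are functions of $V_u$, and they have the following properties.

- Under $Q$, $\Phi_u$ has mean 1 given the messages before block $u$.
- $\mathbb E_P\ln\Phi_u\ge0$, and $\sum_u\mathbb E_P\ln\Phi_u=D(P_\Pi\|Q_\Pi)$ by (1).
- $\mathbb E_Q[-\ln\Phi_u]\le D(Q_{V_u}\|P_{V_u})\le\rho$, by the chain rule.
- $\mathbb E_Q\Gamma_u^2$ and $\mathbb E_Q\Gamma^2$ are at most $1+\chi$, since $D_2\le2\rho$.

Put $\gamma=n^{1/4}\ge6$, $\bar\Phi_u=\min\{\Phi_u,\gamma^2\}$ and $\psi(x)=x-1-\ln x$. For all $x>0$,
$$(\min\{x,\gamma^2\}-1)^2\le2\gamma^2\psi(x),\qquad(\ln(x/\gamma))_+\le\psi(x)/\gamma.\tag{2}$$
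The first inequality follows from $\psi(x)\ge(x-1)^2/(2\max\{1,x\})$ and the monotonicity of $\psi$ on $[1,\infty)$. The second follows from $\ln y\le y/e$ and from $\psi(x)\ge x/2$ for $x\ge6$.

*Cost of truncation.* Write $\Phi_u/\gamma^2$ as the product of $\Gamma_u/\gamma$ and $(\Phi_u/\Gamma_u)/\gamma$. By (2),
$$\mathbb E_P\ln\frac{\Phi_u}{\bar\Phi_u}\le\frac{\mathbb E_P[\psi(\Gamma_u)+\psi(\Phi_u/\Gamma_u)]}\gamma=\frac{\mathbb E_Q\Gamma_u^2-1-\mathbb E_P\ln\Phi_u}\gamma\le\frac\chi\gamma.\tag{3}$$

*Correlation with the broadcasts.* Let $\xi_u$ be $\bar\Phi_u$ minus its $Q$-mean given the messages before block $u$. These variables are martingale differences under $Q$. They satisfy $\bar\Phi_u\le1+\xi_u$, and (2) gives $\mathbb E_Q\xi_u^2\le2\gamma^2\rho\le\gamma^2\chi$. Their average $\bar\xi$ therefore has mean zero and second moment at most $\gamma^2\chi/n$. By Cauchy–Schwarz,
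$$\frac1n\sum_u\mathbb E_Q[\bar\Phi_u\Gamma]\le1+\mathbb E_Q[\bar\xi(\Gamma-1)]\le1+\frac{\gamma\chi}{\sqrt n}=1+\frac\chi\gamma.\tag{4}$$

*Conclusion.* The Donsker–Varadhan inequality on $V_u$ gives
$$\rho\ge\mathbb E_P\ln(\bar\Phi_u\Gamma)-\ln\mathbb E_Q[\bar\Phi_u\Gamma].$$
Use $\ln x\le x-1$, average over $u$, and apply (3) and (4). Since $\mathbb E_P\ln\Gamma=D(P_B\|Q_B)$, the lemma follows. ∎

## Appendix C: Proof of Lemma 3

Let $p_t,q_t$ be as in Appendix B. Both $B_{\le t}$ and $(B_{\le t},Y_t)$ are $(\epsilon,0)$-DP, so $e^{-2\epsilon}\le dp_t/dq_t\le e^{2\epsilon}$ almost surely. Define
$$u_t=\Big(\frac{dp_t}{dq_t}-1\Big)_+,\qquad\bar u_t=\int u_t\,dq_t,\qquad v_t=\int u_t^2\,dq_t.$$
Then $\int u_t\,dp_t=\bar u_t+v_t$ and $\bar u_t^2\le v_t\le41\epsilon^2$. Put
$$\tau'=1+T/L^2,\qquad A=336^2\epsilon^2\tau',\qquad\lambda=\frac1{12\sqrt{A\tau'}}.$$

Divide the rounds into stages. A stage is *completed* in the first round in which its sum of $v_t$ reaches $A$, and the next stage starts in the following round. The stages are determined by the broadcasts, and each has sum at most $2A$.

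Fix a stage. Let $E$ be the event that it starts, and let $\pi$ be the $Q$-probability that it is completed given $E$. We show that $\pi\le1/2$.

*A betting eavesdropper.* She starts with wealth $W_0=1$. She is active in round $t$, written $a_t=1$, if $t$ lies in the stage and she has made fewer than $L$ interceptions. When active, she intercepts $Y_t$ with probability $\lambda\bar u_t\le1$. If she does, she multiplies her wealth by $u_t(Y_t)/\bar u_t$.

Under $Q$ the wealth is a martingale, and it stays at 1 outside $E$. Thus
$$\mathbb E_Q[W_T1_E]=Q(E),\qquad\mathbb E_P[W_T1_E]=P(E)+\lambda\sum_t\mathbb E_P[W_{t-1}a_tv_t].$$
Every quantity here is the expectation of a nonnegative function of her view. Its values under $P$ and $Q$ are therefore within a factor $e^\epsilon$. Using the martingale property once more, we obtain
$$\lambda\,\mathbb E_Q\Big[W_T\sum_ta_tv_t\Big]\le(e^{2\epsilon}-1)Q(E)\le7\epsilon\,Q(E).\tag{5}$$

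*The tilted execution.* The probability measure $W_T\,dQ$ describes an execution in which each intercepted upload is drawn from $u_t\,dq_t/\bar u_t$. Let $\tilde Q$ be the same execution without the cap on interceptions. The two agree until the $L$-th interception, and both agree with $Q$ until the stage starts.

Under $\tilde Q$ and given $E$, the expected number of interceptions is at most $\lambda\sqrt{2AT}\le L/8$, by Cauchy–Schwarz. So there are $L$ or more with probability at most $1/8$.

If her coins are ignored, an upload in the stage has density $1+\lambda(u_t-\bar u_t)$ with respect to $q_t$ under $\tilde Q$. By the chain rule and $D\le\chi^2$, the laws of $\Pi$ under $\tilde Q(\cdot\mid E)$ and $Q(\cdot\mid E)$ have divergence at most $2\lambda^2A\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

Given $E$, the tilted execution therefore completes the stage with fewer than $L$ interceptions with probability at least $\pi-1/4$. In that event $\sum_ta_tv_t\ge A$. Hence (5) gives $\lambda A(\pi-1/4)\le7\epsilon$. As $\lambda A=28\epsilon$, we conclude that $\pi\le1/2$.

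*Summing over stages.* It follows that $\mathbb E_Q\sum_tv_t\le4A$. This sum is a function of $B$, so $\mathbb E_P\sum_tv_t\le4eA$. Exchanging $P$ and $Q$ gives $\mathbb E_P\sum_tv_t'\le4A$, where $v_t'=\int(q_t-p_t)_+^2/p_t$. Finally,
$$D(p_t\|q_t)\le\int\frac{(p_t-q_t)^2}{q_t}\le v_t+v_t',$$
so (1) is at most $15A$. ∎

## Appendix D: A Hard Distribution

Fix an integer $1\le k\le m$, numbers $\omega,r>0$ and $\sigma\in\{0,1\}$, and a map $\varphi$ from $\mathbb R^d$ to a finite subset $\mathcal Z$ of the ball of radius $r$. Draw, with independent noise at each step,
$$\theta\sim\mathcal N(0,\omega^2I_d),\qquad\theta_i\sim\mathcal N(\theta,\sigma^2I_d),\qquad x_{ij}\sim\mathcal N(\theta_i,I_d).$$
Set $z_{ij}=\varphi(x_{ij})/r$ for $j\le k$, and $z_{ij}=0$ for $j>k$. Write
$$X_i=(x_{ij})_{j\le k},\qquad X=(X_i)_{i\le N},\qquad v=\sigma^2+\frac1k,\qquad\eta^2=\frac1d\,\mathbb E\|\varphi(x_{11})-x_{11}\|^2.$$

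**Lemma 4 (Information in a private view).** Every view satisfies $I(X_i;V\mid\theta)\le k^2v\iota$, where $\iota$ may be taken as follows:

(a) any upper bound on $D(P_V\|Q_V)$ over adjacent databases;

(b) $\epsilon^2/2+H_2(\delta)+\delta\ln|\mathcal Z|$, if $V$ is $(\epsilon,\delta)$-DP and $\delta\le1/2$. Here $H_2$ is the binary entropy.

The same holds with $\Pi$ in place of $V$.

*Proof.* The records are conditionally independent, so
$$I(X_i;V\mid\theta,\theta_i)\le\sum_{j\le k}I(x_{ij};V\mid\theta,\theta_i,X_{-ij}),\tag{6}$$
where $X_{-ij}$ denotes all the other $x$'s. We claim that each term is at most $\iota$. Fix the conditioning, and let $P_z$ be the law of $V$ when $z_{ij}=z$. The term is at most $\mathbb E\,D(P_{z_{ij}}\|P_\perp)$, which settles case (a).

In case (b), clip the density of $P_z$ to the band between $e^{-\epsilon}P_\perp$ and $e^\epsilon P_\perp$. This removes mass $\delta_1\le\delta$ and adds mass $\delta_2\le\delta$. Restore total mass 1 inside the band, by a change of mass $|\delta_1-\delta_2|$. The new law is within total variation distance $\max\{\delta_1,\delta_2\}$ of $P_z$. This is a known device; see [21].

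Couple $V$ with a draw $V'$ from the new law so that $\Pr[V\ne V']\le\delta$. Then $I(z_{ij};V')\le\epsilon^2/2$. Conditioning on the indicator of $V\ne V'$ gives $I(z_{ij};V\mid V')\le H_2(\delta)+\delta\ln|\mathcal Z|$. This proves the claim.

We now use the Gaussian strong data processing inequality. If $(U,U')$ has i.i.d. jointly Gaussian coordinate pairs with correlation $\varrho$, and $U\to U'\to V$ is a Markov chain, then $I(U;V)\le\varrho^2I(U';V)$. This is the decay of relative entropy along the Ornstein–Uhlenbeck semigroup [22, Ch. 5].

Apply it given $\theta$, with $U=\theta_i$ and with $U'$ the sufficient statistic $\bar x_i=k^{-1}\sum_jx_{ij}$. Then $\varrho^2=\sigma^2/v$, and
$$I(X_i;V\mid\theta)=I(\theta_i;V\mid\theta)+I(X_i;V\mid\theta,\theta_i)\le\frac{\sigma^2}vI(X_i;V\mid\theta)+k\iota.$$
For $\sigma=0$ this inequality is immediate. The left side is finite because $\mathcal Z$ is finite. Since $1-\sigma^2/v=1/(kv)$, the lemma follows. ∎

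**Lemma 5 (Error from information).** Suppose that $N^{-1}\sum_iI(X_i;\Pi\mid\theta)\le\bar I$, and that $\zeta=e^{-\bar I/d}$ is at least $\eta$. Then
$$R\ge\frac{k^2}{m^2r^2}\cdot\frac{vd^2\zeta^2(\zeta-\eta)^2}{2N\bar I+vd/\omega^2}.\tag{7}$$

*Proof.* Put $Z_i=(\bar x_i-\theta)/\sqrt v$ and $\mu_i=\mathbb E[Z_i\mid\Pi,\theta]$. The $Z_i$ are independent standard Gaussian vectors, independent of $\theta$. The maximum-entropy property of the Gaussian and Jensen's inequality give
$$y^2:=\frac1N\sum_i\mathbb E\|Z_i-\mu_i\|^2\ge d\zeta^2,\qquad\sum_i\mathbb E\|\mu_i\|^2=N(d-y^2)\le2N\bar I.$$

The likelihood of $\Pi$ factors over the clients, so the $X_i$ remain independent given $(\Pi,\theta)$. Hence $\mathbb E\langle\mu_i,\mu_{i'}\rangle=\mathbb E\langle Z_i,Z_{i'}\rangle=0$ for $i\ne i'$. Also $\mathbb E\langle\mu_i,\theta\rangle=0$. Thus the vector $U=\sum_i\mu_i-\sqrt v\,\theta/\omega^2$ satisfies
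$$\mathbb E\|U\|^2\le2N\bar I+vd/\omega^2.\tag{8}$$

Let $A_i=k^{-1}\sum_j\varphi(x_{ij})$ and $\mathbf e=(mr/k)\hat w-N^{-1}\sum_iA_i$. Then $\mathbb E\|\mathbf e\|^2\le(mr/k)^2R$, and we may assume that this is finite.

The vector $\sum_iZ_i/\sqrt v-\theta/\omega^2$ is the $\theta$-gradient of the log-density of $(\theta,X)$, so it has mean zero given $X$. As $\mathbf e$ is independent of $\theta$ given $X$, it is orthogonal to this vector. Therefore
$$\mathbb E\langle\mathbf e,U\rangle=-\sum_i\mathbb E\langle\mathbf e,Z_i-\mu_i\rangle=\frac1N\sum_i\mathbb E\langle A_i,Z_i-\mu_i\rangle.$$
The last step uses conditional independence and the fact that $\hat w$ is a function of $\Pi$.

Write $A_i=\mathbb E[A_i\mid\theta]+\sqrt vZ_i+E_i$. The remainder $E_i$ is the average of the errors $\varphi(x_{ij})-x_{ij}$, centered given $\theta$. It satisfies $\mathbb E\|E_i\|^2\le v\eta^2d$. For $\sigma=0$ this holds because the errors are i.i.d. given $\theta$, and for $\sigma=1$ because $v\ge1$. Since $Z_i-\mu_i$ has mean zero given $\theta$,
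$$\mathbb E\langle\mathbf e,U\rangle\ge\sqrt v\,(y^2-\eta\sqrt d\,y)\ge\sqrt v\,d\,\zeta(\zeta-\eta).$$
Cauchy–Schwarz and (8) now give (7). ∎

*Pooled form.* For $N=1$, these proofs use no property of the protocol other than privacy. We may therefore regard all $Nm$ records as one client's database and replace $\Pi$ by $B$, which is a view that contains $\hat w$.

## Appendix E: Proof of Theorem 1

*Upper bound.* Let each upload have noise variance
$$\sigma_{\rm U}^2=\frac{L+(T-L)/N}{2m^2\rho},$$
and let the server broadcast nothing before the output. The risk is $d\sigma_{\rm U}^2/(NT)=R_0$.

Each client's uploads are i.i.d., and the eavesdropper selects them before seeing them. Her view can therefore be simulated from $L$ uploads per client and the independent sum of the remaining $N(T-L)$ uploads. One record shifts a local mean by at most $1/m$. The total zCDP cost is thus at most
$$\frac L{2m^2\sigma_{\rm U}^2}+\frac{T-L}{2Nm^2\sigma_{\rm U}^2}=\rho.$$

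*Lower bound.* Let $\Xi=1/(N\tau)+1/N^2$. Since $N\to\infty$, we have $R_0\sim d\Xi/(2m^2\rho)$. Fix a large constant $G$, and use Appendix D with
$$\sigma=0,\qquad\omega^2=1/G,\qquad r^2=d(1+1/G),\qquad k=\min\big\{m,\lceil G\sqrt{d\Xi/\rho}\,\rceil\big\}.$$

Let $\varphi$ project onto the ball of radius $r$ and round to a finite 1-net of it. Since $\mathbb E(\|x_{11}\|-r)^2\le\operatorname{Var}(\|x_{11}\|^2)/r^2=O(1)$, we have $\eta\to0$. The hypotheses and the bound $\Xi\le2/\min\{\tau,N\}^2$ give
$$k\rho\min\{\tau,N\}\le\tau\rho+G\sqrt{2d\rho}=o(d).\tag{9}$$
Put $\Omega=dm^2/(k^2\omega^2)$. Because $R_0\to0$, our choice of $k$ eventually gives $\Omega\Xi\le m^2\rho/G$.

Define
$$a=\frac1{Nk}\sum_iI(X_i;\Pi\mid\theta),\qquad b=\frac{I(X;B\mid\theta)}{Nk},\qquad y=\frac d{(1+1/G)R}.$$
Lemma 5 and its pooled form state that
$$(1-o(1))\,y\le2Nm^2a+\Omega\qquad\text{if }ka=o(d),\tag{10}$$
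$$(1-o(1))\,y\le2N^2m^2b+\Omega\qquad\text{if }Nkb=o(d).\tag{11}$$
Lemmas 1 and 4 give $a\le\tau\rho$ and $b\le\rho$. By passing to subsequences, it suffices to treat three cases.

1. If $\tau/N\to0$, then (10) applies by (9). Multiply it by $\Xi\sim1/(N\tau)$.
2. If $\tau/N\to\infty$, then (11) applies by (9). Multiply it by $\Xi\sim1/N^2$.
3. If $\tau/N$ has a finite positive limit, then both apply, and $\tau\to\infty$. As in (6), $a$ and $b$ are at most the averages of $D(P_\Pi\|Q_\Pi)$ and $D(P_B\|Q_B)$, respectively, over the same random adjacent pair. This pair consists of the random database and the one with a uniformly chosen active record made null. Lemma 2 and $\rho=O(1)$ therefore give $a/\tau+b\le(1+o(1))\rho$. Add (10) and (11) with weights $1/(N\tau)$ and $1/N^2$.

In every case, $(1-o(1))\,y\,\Xi\le(2+1/G)m^2\rho$. Letting $G\to\infty$ gives $\liminf R/R_0\ge1$. ∎

## Appendix F: Proof of Theorem 2

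Use Appendix D with $\sigma=\omega=1$, so that $1\le v\le2$. Let $r=C\sqrt d$, and let $\varphi$ project onto the ball and round to a $c\sqrt d$-net. We have
$$\mathbb E(\|x_{11}\|-r)_+^2\le\mathbb E\|x_{11}\|^4/r^2\le27d^2/r^2.$$
The constants can therefore be chosen so that $\eta\le e^{-3}/2$ and $\ln|\mathcal Z|=O(d)$. If the constant in the hypothesis on $\delta$ is small enough, Lemma 4(b) then holds with $\iota=\epsilon^2$.

Suppose that $\tau(\epsilon^2+s)\le d$, and take $k=\min\{m,\lfloor\sqrt{d/(\tau\epsilon^2)}\rfloor\}\ge1$. By Lemmas 1 and 4, we may use $\bar I=\tau(2k^2\epsilon^2+s)\le3d$. Then (7) yields
$$R\ge c\,\frac{k^2}{m^2}\cdot\frac d{N\tau(k^2\epsilon^2+s)+d}.\tag{12}$$

If $k=m$, the right side is at least a constant times $\min\{1,R_{\rm U}\}$. If $k<m$, then $k^2\ge d/(4\tau\epsilon^2)$ and the last denominator is at most $3Nd$. The right side is then at least a constant times $d/(N\tau m^2\epsilon^2)\ge R_{\rm U}$.

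The pooled form gives the same calculation with $(N,m,\tau,s)$ replaced by $(1,Nm,1,0)$. Its hypothesis $\epsilon^2\le d$ always holds, and its conclusion is $R\ge c\min\{1,R_{\rm D}\}$. Combining the two bounds proves the theorem. ∎

## Appendix G: Proof of Theorem 3

*Convergence.* If a step has gradient error $\mathbf e$, smoothness gives
$$F(w^+)\le F(w)-\frac{\|\nabla F(w)\|^2}{2\beta}+\frac{\|\mathbf e\|^2}{2\beta}.$$
Suppose that $\mathbb E\|\mathbf e\|^2\le\nu$ in each phase. Assumption 1 and the choice of $J$ then give
$$R\le(1-l/\beta)^J+\nu\le R_{\rm D}+\nu.$$

Projection cannot increase the error, and it ensures $\|\mathbf e\|\le2$. Below we allow failures of total probability $\delta'=\delta/(8N^2m^2)$. They add at most $4\delta'\le R_{\rm D}$ to $\nu$. They also turn an $(\epsilon,\delta/2)$ guarantee for the failure-free protocol into an $(\epsilon,\delta)$ guarantee. By the choice of $\rho$, $\rho$-zCDP implies $(\epsilon,\delta/2)$-DP.

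*Gaussian mode.* Give the eavesdropper, in addition, the noise of every upload that she does not intercept. Each intercepted upload of the affected client costs $\rho/(2L)$. Given her earlier view, each server estimate has sensitivity at most $1/(Nm)$ and costs $\rho/(2J)$. The total is at most $\rho$. The error satisfies
$$\nu\le\frac{2dJ}{N\tau m^2\rho}+\frac{dJ}{N^2m^2\rho}.\tag{13}$$

*Sealed packets.* If $T\ge J(L+2)$, each phase uses $\lfloor T/(J(L+2))\rfloor$ pads, each followed by one packet of $s$ bits. Otherwise $\tau<3J$. In that case one pad is made at the start, and each phase sends one packet of $\lfloor s/J\rfloor$ bits. In both cases a phase carries at least $\tau s/(6J^2)$ bits per client.

The plaintexts and broadcasts do not depend on the pads. Any $L$ uploads of a client omit at least one of the $L+1$ strings that form each pad. Given the plaintexts and broadcasts, those uploads are therefore independent and uniform, also across clients. Hence even an adaptive eavesdropper sees only uniform uploads, and her view can be simulated from the broadcasts.

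*Sampled mode.* The client splits the Poisson means equally among the packets of a phase and samples each packet afresh, so it needs no further memory. Its expected number of symbols per phase is $b\|g_i\|_1/\sqrt d\le b$.

Let $n_0$ be the number of symbols, blanks included, that fit in a packet. Let $b_{\max}$ be $n_0/8$ times the number of packets per phase. Then $b_{\max}\ge c\tau s/(J^2\ln(3d))$. For $b\le b_{\max}$, a packet overflows, and is truncated, with probability at most $(e/8)^{n_0}$. As $s\ge\Lambda$, the total probability of overflow is at most $\delta'$.

In the protocol without truncation, the $n_{j,\pm}$ are independent Poisson variables with means
$$\lambda_{j,\pm}=\frac{Nb}d+\frac b{\sqrt d}\sum_i(g_{ij})_\pm.$$
These means sum to at most $3Nb$. The estimate is unbiased, so $\nu\le3d/(Nb)$.

Put $\alpha=1+2\ln(2/\delta)/\epsilon\ge2$. If $\alpha\sqrt d>Nm$, then $\Lambda R_{\rm D}\ge1$ and the output $0$ suffices, so assume otherwise. Adjacent databases give $\|\lambda-\lambda'\|\le b/(m\sqrt d)$. In each cell, $u=\lambda/\lambda'-1$ therefore satisfies $|u|\le\sqrt d/(Nm)\le1/\alpha$. Taylor's theorem gives
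$$D_\alpha\big(\mathrm{Poi}(\lambda)\,\|\,\mathrm{Poi}(\lambda')\big)=\lambda'\,\frac{(1+u)^\alpha-1-\alpha u}{\alpha-1}\le2\alpha\lambda'u^2.$$
The sum over cells and phases is at most $2\alpha Jb/(Nm^2)$.

Choose $b=\min\{b_{\max},\,Nm^2\epsilon/(4\alpha J)\}$. The sum is then at most $\epsilon/2$, which gives $(\epsilon,\delta/2)$-DP. The error satisfies
$$\nu\le\frac{CdJ^2\ln(3d)}{N\tau s}+\frac{12\alpha Jd}{N^2m^2\epsilon}.\tag{14}$$
The better of (13) and (14) proves the first assertion.

*Coded mode.* If $\tau s\ge\Lambda d/2$, the $n_1$ bits fit in the sealed packets of a phase. The client recomputes them from its data whenever it needs them.

If $\tau\epsilon^2\ge\Lambda d/2$, use noisy repetition. Each bit is decoded wrongly with probability at most $\exp(-\tau\rho/(16n_1J))$, so the total failure probability is at most $\delta'$. The uploaded vector has sensitivity at most $2\sqrt{n_1}$, so $L$ exposures cost at most $\rho/2$.

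In the failure-free protocol, the average of the rounded gradients has sensitivity at most $3/(Nm)$. The server's $J$ estimates therefore cost at most $\rho/2$. Finally,
$$\nu\le\frac1{N^2m^2}+\frac{9dJ}{N^2m^2\rho},$$
which proves the second assertion. ∎

## Appendix H: Proof of Theorem 4

Use Appendix D with $\sigma=\omega=1$ and $k=\min\{m,\lfloor\sqrt{d/(\tau'\epsilon^2)}\rfloor\}$. By Lemma 3, Lemma 4(a) applies to $\Pi$ itself with $\iota=C\epsilon^2\tau'$. We may thus take $\bar I=2Ck^2\epsilon^2\tau'\le2Cd$.

Choose $r=O(\sqrt d)$ and $\varphi$ so that $\eta\le e^{-2C}/2$. Lemma 5 gives (12) with $(\tau,s)$ replaced by $(\tau',0)$. The two cases that follow (12) give the term in $1/(N\tau')$, and Theorem 2 supplies the term in $1/N^2$.

For $d=1$, consider two protocols.

- Each client uploads its mean once, with Laplace noise of scale $1/(m\epsilon)$. The whole transcript is $(\epsilon,0)$-DP, and the risk is $2/(Nm^2\epsilon^2)$.
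- Each client uploads its mean in every round, with fresh Laplace noise of scale $2L/(m\epsilon)$. The server averages and adds Laplace noise of scale $2/(Nm\epsilon)$. Even if the noise of the missed uploads is revealed, the exposures and the output each cost at most $\epsilon/2$. The risk is $8L^2/(NTm^2\epsilon^2)+8/(N^2m^2\epsilon^2)$.

The best of these two protocols and the output $0$ matches the lower bound. ∎
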